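\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noline,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Rsd}{R^{\mathrm s}_{\mathrm{det}}}
\newcommand{\Rsr}{R^{\mathrm s}_{\mathrm{rand}}}
\newcommand{\Rad}{R^{\mathrm a}_{\mathrm{det}}}
\newcommand{\Rar}{R^{\mathrm a}_{\mathrm{rand}}}
\newcommand{\app}{\textsuperscript{$\star$}}

\title{Adaptive BSTs with Fixed Restructuring Cost:\\
Tight Bounds for Single-Source and All-to-All Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a reconfigurable network, replacing the whole topology may cost no more
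than replacing one link. We study binary search trees on $n$ keys for which
every restructuring has the same cost $C\ge1$. Requests are routed either from
the root (single-source) or between two keys (all-to-all).

Offline, we determine the worst-case cost per request on long sequences. Up to
an additive constant, it is $\log_2\min\{C,n\}$ in the single-source model and
twice that in the all-to-all model. For the single-source model with
$C\le n/16$ we give its exact value.

Online, we determine the optimal competitive ratios asymptotically for every
$C\ge1$, with the usual additive term allowed and with randomized algorithms
facing an oblivious adversary. In the all-to-all model the ratio is
$2\log_2n-2\log_2\log_2n\pm O(1)$, with or without randomization. In the
single-source model we find the leading term for every $C$; for
$C\ge\log_2n$ it is $\log_2n/\log_2\log_2n$, and randomization improves the
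second-order term. These results strengthen the deterministic lower bounds of
Shiran (2025) and match them with algorithms.
\end{abstract}

\section{Introduction}

A binary search tree (BST) can be tuned to its workload. If the access
frequencies are known, an optimal or nearly optimal static tree can be computed
in advance~\cite{knuth,mehlhorn}. If they are not, the tree can adjust itself
while it is used, as splay trees~\cite{splay} and Tango trees~\cite{tango} do.
SplayNet~\cite{splaynet} applies this idea to networks, where a request joins
two nodes. All of these adaptive structures pay separately for each rotation.

Optical switches motivate another cost model, in which any change has one fixed
price $C$. In this \emph{matching model}, Avin~\cite{avin} gave a BST that is
statically optimal on long sequences, and suggested that dynamic optimality
might be easier to settle for some values of $C$. Feder et al.~\cite{feder}
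designed lazy algorithms whose cost is $O(\sqrt C)$ times that of reference
algorithms in the unit-cost model.

The closest work is that of Shiran~\cite{shiran}, who studies the single-source
and all-to-all models for $C\le n$ and compares online algorithms with the
dynamic offline optimum. That paper bounds the worst-case offline cost up to
constant factors, and gives the deterministic lower bounds
\[
\frac{\log n}{2\log(C+2.2)}\quad\text{(single-source)}
\qquad\text{and}\qquad
\tfrac14\log n\quad\text{(all-to-all)}
\]
on the competitive ratio. (All logarithms are binary.) It gives no upper bound
on this ratio. The first lower bound is below $1$ once $C\ge\sqrt n$, which
leaves open whether expensive restructuring permits a constant ratio. We know
of no later improvement of these bounds.

\textbf{In this work}, we close these gaps for every $C\ge1$. Competitive ratios
allow an additive term independent of the request sequence, and randomized
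algorithms face an oblivious adversary. Write
\[
L=\log n,\qquad
W(c)=\min_{j\ge1}\frac1j\Bigl(c+\sum_{i=1}^j\lfloor\log i\rfloor\Bigr).
\]
For $c\ge1$, the value $W(c)$ is within $2$ of $\log c$.

\begin{itemize}
\item \textbf{Offline bounds.} In Section~\ref{sec:off}, we show that the
worst-case cost per request on long sequences is
\[
\log\min\{C,n\}\pm O(1)\qquad\text{and}\qquad 2\log\min\{C,n\}\pm O(1)
\]
in the single-source and all-to-all models. The first is exactly $W(C)$ when
$C\le n/16$. The upper bounds in~\cite{shiran} have leading terms $2\log C$
and $4\log C$, and its all-to-all lower bound is $\frac14\log C$.

\item \textbf{Single-source competitive ratio.} In Section~\ref{sec:on}
(Theorem~\ref{thm:ss}), we show that the optimal deterministic and randomized
ratios are both $(1+o(1))L/W(\min\{C,L\})$. In particular, no value of $C$
permits a constant ratio. They are, respectively,
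\[
\frac{L}{\log\min\{C,L/\log L\}\pm O(1)}
\qquad\text{and}\qquad
\frac{L}{\log\min\{C,L\}\pm O(1)}.
\]

\item \textbf{All-to-all competitive ratio.} In Section~\ref{sec:on}
(Theorem~\ref{thm:aa}), we show that both optimal ratios are
\[
2\log n-2\log\log n\pm O(1).
\]
The algorithm is deterministic, the lower bound holds for randomized
algorithms, and the error term does not depend on $C$.
\end{itemize}

From~\cite{shiran} we take the offline strategy of rebuilding once per block,
the cyclic hard sequence, the adversary that requests a deepest key, and the
use of non-crossing matchings as cheap inputs for the optimum. Our single-source
algorithm uses the flush-when-full rule~\cite{snoopy} and exponential
rent-or-buy thresholds~\cite{nonuniform}. Our all-to-all algorithm uses phases
in the style of uniform metrical task systems~\cite{bls}, and the correspondence
between BSTs and triangulations~\cite{stt}. The randomized lower bounds follow
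Yao's method~\cite{yao}.

\section{Models \& Definitions}

We use the two models of~\cite{shiran}, without the restriction $C\le n$. The
keys are $[n]=\{1,\dots,n\}$, and $C\ge1$ is a real number that may depend on
$n$. An algorithm holds a BST on $[n]$ and serves a sequence $\sigma$ of $m$
requests. After each request it may switch to any other BST at cost $C$. Its
total cost is the sum of its routing and switching costs. An \emph{offline}
algorithm knows $\sigma$, whereas an \emph{online} algorithm sees only the past
requests. We write $\OPT$ for the least offline cost.

We assume that $n$ exceeds a suitable absolute constant. The constants in
$O(\cdot)$ are absolute, while $O_{n,C}(1)$ denotes a term bounded in terms of
$n$ and $C$. The initial tree is arbitrary. In upper bounds we let the algorithm
choose it, which changes the cost by at most $n+C$. We write
$z^+=\max\{z,0\}$.

\subsection{Single-source model}

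A request is a key $x$. Its cost in a tree $T$ is its depth $d_T(x)$, where the
root has depth $0$. A balanced BST on $z$ keys has height
$\lfloor\log z\rfloor$. A BST on some of the keys extends to one on $[n]$: hang
a balanced tree on each interval of missing keys in the corresponding empty
child slot. Define
\[
P(j)=\sum_{i=1}^j\lfloor\log i\rfloor,\qquad
\varphi(w)=\sum_{d\ge0}2^d(w-d)^+ .
\]
Thus $W(c)=\min_{j\ge1}(c+P(j))/j$, which is increasing in $c$. The $i$-th
shallowest key of a BST has depth at least $\lfloor\log i\rfloor$, so any $j$
distinct keys have total depth at least $P(j)$.

\begin{lemma}\app\label{lem:W}\footnote{A star indicates that the proof is in
the appendix.}
For $c\ge1$ we have $\varphi(W(c))=c$, $W(c)\ge1$ and $|W(c)-\log c|\le2$.
Moreover, $\varphi(w)\le2^{w+2}$ for all real $w$, and $P(n)\ge n(L-2)$.
\end{lemma}

\subsection{All-to-all model}

A request is a pair of keys, and its cost is their distance $d_T(x,y)$. A pair
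with $x=y$ is free in every tree and can be ignored, so we take $x<y$.

We call such a pair a \emph{chord}, and compare chords by inclusion of the
intervals $[x,y]$. Chords $(a,b)$ and $(x,y)$ \emph{cross} if $a<x<b<y$ or
$x<a<y<b$. Two non-crossing chords with overlapping interiors are nested. A
non-crossing graph on $p$ points is outerplanar and has at most $2p$ edges.

The edges of a BST do not cross. Indeed, if $(a,b)$ is an edge, the keys
strictly between $a$ and $b$ form a subtree hanging from the deeper of the two,
so they have no neighbor outside $[a,b]$.

\subsection{Competitive Ratio}

\begin{definition}
An online algorithm is \emph{$R$-competitive} if
$\E[\ALG(\sigma)]\le R\cdot\OPT(\sigma)+O_{n,C}(1)$ for every fixed sequence
$\sigma$. In the single-source model, $\Rsd$ and $\Rsr$ are the infima of such
$R$ over deterministic and randomized algorithms. In the all-to-all model we
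write $\Rad$ and $\Rar$.
\end{definition}

This is the standard definition~\cite{bey}. The one in~\cite{shiran} has no
additive term, so our lower bounds hold for it as well. Our upper bounds use the
additive term, and with an arbitrary initial tree it cannot be dropped in
general. For example, take the single-source model with $C=1$, start from a
path, and request the root. An algorithm that now switches pays while the
optimum pays nothing. One that does not switch can be made to pay $n-1$ while
the optimum pays $1$.

\section{Analysis of offline algorithms}\label{sec:off}

In both models, the upper bound comes from cutting the sequence into blocks and
building one tree per block. The lower bounds show that this strategy is optimal
in the worst case, up to an additive constant per request.

\subsection{Single-source model}

The first lemma uses the median rule, a form of weight
balancing~\cite{mehlhorn}.

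\begin{lemma}\app\label{lem:median}
For any $j$ single-source requests, not necessarily distinct, some BST serves
them at total cost at most $P(j)$.
\end{lemma}

\begin{theorem}\label{thm:offs}
Every single-source sequence of length $m$ has
$\OPT\le m\min\{W(C),L\}+O_{n,C}(1)$. The sequence $\sigma_i=(i\bmod n)+1$ has
$\OPT\ge m\min\{W(C),L-2\}-C$. If $C\le n/16$, both minima equal $W(C)$.
\end{theorem}

\begin{proof}
Let $j$ attain the minimum in $W(C)$. By Lemma~\ref{lem:median}, a block of $j$
requests can be served for $C+P(j)=jW(C)$, including the switch. Alternatively,
a static balanced tree pays at most $L$ per request.

For the lower bound, cut the cyclic sequence wherever the algorithm switches. A
piece of length $qn+r$, with $0\le r<n$, has routing cost at least
\[
qP(n)+P(r)\ge qn(L-2)+rW(C)-C .
\]
The switching costs cancel all but one of the terms $-C$. Finally, $C\le n/16$
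gives $W(C)\le\log C+2\le L-2$.
\end{proof}

Lemma~3.2 of~\cite{shiran} states the lower bound $m\log C$, but its proof
carries a factor $0.31$. Some correction is needed, since $W(11)=3<\log11$.

\subsection{All-to-all model}

A ball of radius $D$ in a BST can contain about $2^D$ keys. The next lemma shows
that for independent random pairs the relevant quantity is only $2^{D/2}$. This
gives the leading constant $2$, both here and in the online lower bound.

\begin{lemma}\label{lem:pairs}
Fix a BST $T$. Let $x,y$ be independent random keys, each taking any given value
with probability at most $1/N$. Then $Z=2\log N-d_T(x,y)$ satisfies
$\E[2^{Z/4}]\le20$ and $\E[Z^+]\le80$.
\end{lemma}

\begin{proof}
Suppose that $d_T(x,y)=D$ and that $x$ is at least as deep as $y$. The path from
$x$ to $y$ starts with at least $\lceil D/2\rceil$ upward steps. Hence $y$ is at
distance $\lfloor D/2\rfloor$ from a node determined by $x$, which leaves at
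most $\frac32\,2^{D/2}$ choices for $y$. Adding the symmetric case gives
$\Pr[d_T(x,y)=D]\le3\cdot2^{D/2}/N$. In other words, $Z$ takes any value $z$
with probability at most $3\cdot2^{-z/2}$. Its values differ by integers, so
\[
\E[2^{Z/4}]\le1+3\sum_{i\ge0}2^{-i/4}<20 .
\]
The second claim follows from $z^+\le4\cdot2^{z/4}$.
\end{proof}

\begin{theorem}\label{thm:offa}
Every all-to-all sequence of length $m$ has
$\OPT\le m(2\log\min\{C,n\}+5)+O_{n,C}(1)$. For every $m$, some sequence has
$\OPT\ge m(2\log\min\{C,n\}-O(1))$.
\end{theorem}

\begin{proof}
A block of $\lceil C\rceil$ requests involves at most $4C$ keys. Put them in a
balanced tree at the top. Each request then costs at most $2\log C+4$, and
switching adds at most $1$ per request. If $C>n$, use a static balanced tree.

For the lower bound, let $N=\lfloor\min\{C,n\}/16\rfloor$; the claim is trivial
if $N=0$. Draw all endpoints independently, with $x_t$ uniform in $[N]$ and
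$y_t$ uniform in $[2N]\setminus[N]$. The largest key of a BST has at most one
child, and splicing it out increases no distance. By repeating this, it suffices
to consider schedules of BSTs on $[2N]$ that start from a fixed tree.

There are at most $4^{2N}\le2^{C/4}$ such trees. At each step a schedule either
stays or switches to one of them. So the sum over all schedules of
$2^{-(\text{switching cost})/4}$ is at most $2^m$. For a fixed schedule, the $m$
routing costs are independent, and Lemma~\ref{lem:pairs} gives
\[
\E\Bigl[\sum_{\text{schedules}}2^{-(\text{total cost})/4}\Bigr]
\le2^m\bigl(20/\sqrt N\bigr)^m .
\]
For some sequence the sum is at most this value. On that sequence every schedule
costs at least $m(2\log N-4\log40)$.
\end{proof}

\section{Analysis of online algorithms}\label{sec:on}

Put $\Lambda=L/\log L$. This section proves our two main theorems.

\begin{theorem}\label{thm:ss}
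For every $C\ge1$,
\[
\frac L{\Rsd}=\log\min\{C,\Lambda\}\pm O(1),\qquad
\frac L{\Rsr}=\log\min\{C,L\}\pm O(1).
\]
Moreover, both ratios are $(1+o(1))L/W(\min\{C,L\})$ as $n\to\infty$, uniformly
in $C$.
\end{theorem}

\begin{theorem}\label{thm:aa}
For every $C\ge1$,
\[
2L-2\log L-O(1)\le\Rar\le\Rad\le2L-2\log L+O(1).
\]
\end{theorem}

Subsection~\ref{sec:algs} gives the algorithms and their guarantees.
Subsection~\ref{sec:lower} gives the lower bounds and completes the proofs.

\subsection{Algorithms for Online Adaptive BSTs}\label{sec:algs}

\subsubsection*{Single-source model}

The algorithm keeps a root $\rho$ and a set $S$ of promoted keys. In the tree
$T(\rho,S)$, the keys of $S$ on each side of $\rho$ form a balanced tree below
$\rho$, and the remaining keys hang in balanced trees beneath these. Thus
\begin{equation}\label{eq:depth}
d_{T(\rho,S)}(x)\le L\cdot\mathbf 1[x\notin S]
+\bigl(2+\log(1+|S|)\bigr)\cdot\mathbf 1[x\ne\rho].
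\end{equation}

Time is divided into \emph{epochs}. A key is promoted after its $\tau$-th request
in an epoch, where the positive integer $\tau$ is drawn once, at the start. We
account for the $i$-th request to a key in an epoch by a deterministic
\emph{charge} $a_i\ge0$. The charges must satisfy
\begin{equation}\label{eq:charges}
\sum_{i=1}^fa_i\ge L\cdot\E[\min\{f,\tau\}]+C\cdot\Pr[\tau\le f]
\qquad\text{for all }f\ge1 .
\end{equation}
Independently of the epochs, time is also divided into \emph{runs}. A
\emph{miss} is a request for a key other than $\rho$, and a run ends with its
$\lceil C\rceil$-th miss.

\begin{algorithm}[ht]
\caption{Single-source algorithm with threshold $\tau$ and charges $(a_i)$}
\label{alg:ss}
Start with $\rho=1$ and $S=\emptyset$\;
\ForEach{request $x$}{
  Serve $x$; if it is the $i$-th request to $x$ in this epoch, record the
  charge $a_i$\;
  \lIf{$i=\tau$}{add $x$ to $S$}
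  \If{the charges of this epoch total at least $L^2C$}{
    empty $S$ and start a new epoch\;}
  \If{the request ends a run}{
    set $\rho$ to a most frequent key among all requests of that run\;}
  Switch to $T(\rho,S)$ if it differs from the current tree\;
}
\end{algorithm}

\begin{lemma}\label{lem:reduction}
Suppose that \eqref{eq:charges} holds, that $0<R\le2L$, and that
\begin{equation}\label{eq:cond}
\sum_{i\ge1}\varphi(a_i/R)\le C .
\end{equation}
Then Algorithm~\ref{alg:ss} is $(R+O(\log L))$-competitive.
\end{lemma}

\begin{proof}
The epochs, runs, roots and charges do not depend on the value drawn for $\tau$.
Let $A$ be the total charge. There are at most $A/(L^2C)$ complete epochs.

\emph{Charges.} Cut $\sigma$ at the ends of epochs and wherever the optimum
switches. Consider a piece in which the optimum holds $T^*$. Each key receives
each $a_i$ at most once in the piece, and $T^*$ has at most $2^d$ keys at depth
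$d$. So the charge of the piece exceeds $R$ times the optimum's routing cost on
it by at most
\[
\sum_x\sum_i\bigl(a_i-Rd_{T^*}(x)\bigr)^+\le R\sum_i\varphi(a_i/R)\le RC .
\]
Summing over the pieces gives $A\le R\cdot\OPT+RC+RA/L^2$. Since
$R/L^2\le2/L\le1/2$, we get
\[
A\le R(1+4/L)(\OPT+C)\le(R+8)(\OPT+C).
\]
By \eqref{eq:charges}, the first terms of \eqref{eq:depth} and the promotions
together cost at most $A$ in expectation. Emptying $S$ costs at most
$A/L^2=O(\OPT+C)$ in total.

\emph{Misses.} Any two consecutive complete runs cost the optimum at least
$C/2$. This is clear if it switches during them, so suppose that it keeps a tree
with root $\rho^*$. If $\rho^*$ is our root in the second run, the optimum pays
for each miss of that run. Otherwise, another key was at least as frequent as
$\rho^*$ in the first run, and the optimum pays for at least half of that run.

Hence there are at most $4\OPT/C+1$ complete runs. The number of misses and the
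cost of all changes of $\rho$ are therefore $O(\OPT+C)$. When a request arrives,
the charge of the current epoch is below $L^2C$, so \eqref{eq:charges} gives
$\E|S|\le L^2$. By Jensen's inequality, the second term of \eqref{eq:depth} has
expectation $O(\log L)$ per miss.
\end{proof}

It remains to choose the threshold.

\begin{lemma}\label{lem:ssupper}
Let $k=\lceil C/\Lambda\rceil$ and $c=C/k$. Then
\[
\Rsd\le\frac{L+c}{W(c)}+O(\log L).
\]
If $D=\log\min\{C,L\}-5$ is at least $1$, then $\Rsr\le L/D+O(\log L)$.
\end{lemma}

\begin{proof}
Note that $c=C$ if $C\le\Lambda$, and $\Lambda/2<c\le\Lambda$ otherwise. Take
$\tau=k$, with $a_i=L+c$ for $i\le k$ and $a_i=0$ for $i>k$. Then
\eqref{eq:charges} holds. For $R=(L+c)/W(c)\le2L$, the left side of
\eqref{eq:cond} is $k\varphi(W(c))=C$.

For the randomized bound, put $R=L/D$, $\beta=L/C$ and
\[
g_i=\frac{(1+\beta)^i-1+\beta i}{D},\qquad \Pr[\tau\le i]=\min\{1,g_i\}.
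\]
The charges $a_i=L\Pr[\tau\ge i]+C\Pr[\tau=i]$ satisfy \eqref{eq:charges} with
equality. If $g_{i-1}\ge1$, then $a_i=0$. Otherwise,
\[
\frac{a_i}R\le D\Bigl(1-g_{i-1}+\frac{g_i-g_{i-1}}\beta\Bigr)=D+2-\beta(i-1).
\]
Using $\varphi(w)\le2^{w+2}$ and $1-2^{-\beta}\ge\frac12\min\{1,\beta\}$, we
obtain
\[
\sum_i\varphi(a_i/R)\le\frac{2^{D+4}}{1-2^{-\beta}}
\le\frac{\min\{C,L\}}{\min\{1,L/C\}}=C .
\]
In both cases Lemma~\ref{lem:reduction} applies.
\end{proof}

\subsubsection*{All-to-all model}

Every request costs at least $1$, so a static balanced tree is
$2L$-competitive. To save $2\log L$, we learn where the edges of the optimum's
tree lie, to a precision of about $n/L$ keys. We then arrange the top of our
tree so that most requests need only a constant number of steps there. The next
lemma builds such a tree from a graph on a few landmark keys.

\begin{lemma}\app\label{lem:embed}
Let $1\in Q\subseteq[n]$, and suppose that every interval of keys disjoint from
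$Q$ has at most $2^s$ keys, where $s\ge0$. Write
$\bar x=\max\{v\in Q:v\le x\}$. Let $G$ be a non-crossing graph on
$Q\cup\{0,n+1\}$ with maximum degree at most $5$. Suppose that $G$ contains the
\emph{boundary cycle}, which consists of $(0,n+1)$ and all pairs of consecutive
vertices. Then there is a BST $T(G)$ on $[n]$ such that, for all keys $x<y$,
\[
d_{T(G)}(x,y)\le2s+O\bigl(\min\{|Q|,\ (\kappa+1)\log^2(u+2)\}\bigr).
\]
Here $u$ is the distance from $\bar x$ to $\bar y$ in $G$, and $\kappa$ is the
number of edges of $G$ that cross $(x,y)$.
\end{lemma}

Fix an integer $h$ with $0\le h\le L$, and put $K=2^h$ and
$s=\lceil L\rceil-h$. For $0\le j\le h$, cut $[n]$ into at most $2^j$
consecutive \emph{segments of level $j$}, each of $2^{\lceil L\rceil-j}$ keys,
except that the last may be shorter. A \emph{cell of level $j$} is a set of
chords $I\times J$, where $I$ and $J$ are distinct segments of level $j$ and $I$
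lies to the left of $J$. Any two cells are disjoint or one contains the other.
The edges of a BST that lie in a given cell are nested.

A BST \emph{fits} a list of requests if fewer than $C$ of them, counted with
multiplicity, are not edges of that BST. A \emph{phase} ends with the first
request after which no BST fits the requests of the phase. A cell is
\emph{heavy} if it contains at least $2C$ of the requests served so far in the
phase, again with multiplicity. The inclusion-minimal heavy cells are pairwise
disjoint, and each contains an edge of every fitting tree.

\begin{algorithm}[ht]
\caption{Deterministic all-to-all algorithm}\label{alg:aa}
At the start of a phase, and after each request that makes a new cell heavy
without ending the phase, perform the following steps\;
Take any BST $F$ that fits the requests of the phase so far\;
In each minimal heavy cell $e$, choose the innermost edge $c_e$ of $F$\;
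Let $Q$ consist of the endpoints of the chosen chords and the first key of each
segment of level $h$\;
Let $G$ consist of the chosen chords and the boundary cycle on
$Q\cup\{0,n+1\}$\;
Switch to $T(G)$\;
\end{algorithm}

The chosen chords are edges of one BST. Hence $G$ is non-crossing and has
maximum degree at most $5$, as Lemma~\ref{lem:embed} requires.

\begin{lemma}\label{lem:phase}
There is an absolute constant $\gamma$ such that Algorithm~\ref{alg:aa} pays at
most $(2s+\gamma)M+\gamma KC$ on any phase of $M$ requests, complete or not.
\end{lemma}

\begin{proof}
Fix a BST $T^*$ that fits the phase without its last request. Call a request
\emph{regular} if it is an edge of $T^*$. At most $C+1$ requests are not regular.

Consider any rebuild made before the last request. Both $F$ and $T^*$ fit the
requests seen at that time, so
\begin{equation}\label{eq:common}
\text{every heavy cell contains an edge common to $F$ and $T^*$.}
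\end{equation}
The cells of level $j$ that contain an edge of $T^*$ form a non-crossing graph on
the segments of that level. There are therefore at most $2^{j+1}$ of them, and
fewer than $4K$ over all levels. It follows that $|Q|\le9K$ and that the phase
has $O(K)$ rebuilds, which cost $O(KC)$. By Lemma~\ref{lem:embed}, the irregular
requests cost at most $2s$ each, plus $O(KC)$ in total.

Now fix a regular request $(x,y)$, and let $F$, $Q$ and $G$ be those in use when
it arrives. We bound the parameters $\kappa$ and $u$ of Lemma~\ref{lem:embed}.

\medskip\noindent\emph{Claim 1. At most two chosen chords cross $(x,y)$.}

Suppose that two chosen chords $c_e$ and $c_{e'}$ both contain $x$ in their
interior and end before $y$. They are nested, say $c_e\subseteq c_{e'}$. By
\eqref{eq:common}, the cell $e$ contains a common edge $o$ of $F$ and $T^*$.
Since $c_e$ is innermost, $c_e\subseteq o$, so $x$ is interior to $o$. The edges
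$o$ and $(x,y)$ of $T^*$ do not cross, so $o$ ends at or after $y$. The edges
$o$ and $c_{e'}$ of $F$ are nested, and $c_{e'}$ ends before $y$. Hence
$c_e\subseteq c_{e'}\subseteq o$. Both $c_e$ and $o$ lie in $e$, which is a
product of intervals, so $c_{e'}$ lies in $e$ too. This contradicts the
disjointness of $e$ and $e'$. The same argument applies at the endpoint $y$,
which proves the claim.

At most two boundary edges cross $(x,y)$, so $\kappa\le4$.

Say that the request is \emph{settled at level $j$} if $x$ and $y$ lie in one
segment of level $j$, or if $(x,y)$ lies in a cell of level $j$ that is heavy
when the request arrives. Every request is settled at level $0$.

\medskip\noindent\emph{Claim 2. If $(x,y)$ is settled at level $j$, then
$u=O(4^{h-j})$.}

Let $I\ni x$ and $J\ni y$ be the segments of level $j$, and let $w=2^{h-j}$. The
set $I\cup J$ contains at most $2w$ segments of level $h$. Each cell of level $h$
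contains at most one chosen chord. So at most $4w^2$ chosen chords have both ends
in $I\cup J$. Call a point of $Q\cap(I\cup J)$ \emph{local} if it is an endpoint
of one of these chords, an endpoint of a chosen chord that crosses $(x,y)$, or
the first key of a segment of level $h$. By Claim~1 there are $O(w^2)$ local
points.

Suppose that $I=J$. A chord with one end strictly between $x$ and $y$ and the
other outside $I$ crosses $(x,y)$. So all points of $Q$ strictly between $x$ and
$y$ are local, and the boundary path from $\bar x$ to $\bar y$ has $O(w^2)$
edges.

Suppose that $I\ne J$. The heavy cell $I\times J$ contains a minimal heavy cell,
and hence a chosen chord $(a,b)$. Consider a chosen chord with one end strictly
between $x$ and $a$ and the other outside $I\cup J$. None of $x,a,y,b$ is an
endpoint of it. It contains exactly one of $x,a$, and both or neither of $y,b$.
So it crosses $(x,y)$ or $(a,b)$. It cannot cross $(a,b)$, because both are edges
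of $F$. Thus all points of $Q$ strictly between $x$ and $a$ are local, and
likewise those strictly between $b$ and $y$. Walk along the boundary from
$\bar x$ to $a$, take the chord $(a,b)$, and walk along the boundary to $\bar y$.
This uses $O(w^2)$ edges and proves the claim.

\medskip
Let $j$ be the largest level at which the regular request is settled. By the two
claims and Lemma~\ref{lem:embed}, it costs at most $2s+O((h-j+1)^2)$. If $j<h$,
it lies in a cell of level $j+1$ that contains an edge of $T^*$ and is not yet
heavy. The phase has at most $2^{j+2}\lceil2C\rceil$ such requests. The regular
requests therefore cost $2s+O(1)$ each, plus a total of at most
\[
\sum_{j<h}2^{j+2}\lceil2C\rceil\cdot O\bigl((h-j+1)^2\bigr)=O(KC).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:aaupper}
$\Rad\le2L-2\log L+O(1)$.
\end{lemma}

\begin{proof}
Suppose that there are $p$ complete phases. Every request costs the optimum at
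least $1$. Within a complete phase, the optimum either switches or keeps one
tree. In the second case that tree does not fit the phase, so at least $C$
requests cost $2$ or more. Hence $\OPT\ge m+pC$.

Choose $h=\lfloor\log(L/\gamma)\rfloor$, so that $\gamma K\le L\le2s$. By
Lemma~\ref{lem:phase},
\[
\ALG\le(2s+\gamma)m+\gamma KC(p+1)\le(2s+\gamma)\OPT+LC .
\]
Finally, $2s+\gamma=2L-2\log L+O(1)$.
\end{proof}

\subsection{Competitive Analysis}\label{sec:lower}

For the randomized lower bounds, we draw arbitrarily long sequences from a
distribution that does not depend on the algorithm. Suppose that every online
algorithm pays at least $\alpha$ per request in expectation, while
$\OPT\le\omega m+O_{n,C}(1)$ always holds. Averaging the inequality that defines
competitiveness then shows that the ratio is at least $\alpha/\omega$.

\subsubsection*{Single-source model}

\begin{lemma}\label{lem:sslower}
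We have
\[
\Rsr\ge\frac{L-2}{W(\min\{C,L\})}\qquad\text{and}\qquad
\Rsd\ge\frac{L-1}{\log\Lambda+4}.
\]
\end{lemma}

\begin{proof}
For the first bound, let $b=\lceil C/L\rceil$. In each round, draw a uniform key
and request it $b$ times. Let $d$ be its depth at the start of the round. The
algorithm pays $bd$ if it does not switch within the round, and at least
$d+C\ge d+(b-1)L$ if it does. In either case it pays at least $b\min\{d,L\}$.
The tree at the start of the round is independent of the key, so
$\E[\min\{d,L\}]\ge P(n)/n\ge L-2$. By Lemma~\ref{lem:median}, an offline
algorithm serves $j$ rounds for $C+bP(j)$. For the best $j$, this is
$W(C/b)\le W(\min\{C,L\})$ per request.

For the second bound, always request the smallest of the deepest keys in the
algorithm's tree. Let $m$ be a multiple of $\lceil C\rceil$, let $k$ be the
number of switches, and put $z=kC/m$. Then $\ALG\ge m(L-1+z)$.

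The requested key changes at most $k$ times. Cut the sequence into blocks of
$\lceil C\rceil$ requests; on average, a block has at most $1+2z$ distinct keys.
Serve each block with its keys in a balanced tree at the top. By concavity,
$\OPT\le m(1+\log(1+2z))+O_{n,C}(1)$. Put $D=\log\Lambda+4$. Since $\log t\le t$,
\[
1+\log(1+2z)\le1+\log(4\Lambda)+\frac{1+2z}{4\Lambda}\le D+\frac z{2\Lambda}.
\]
We have $D\ge\frac12\log L$, so $(L-1)/D\le2\Lambda$. Therefore
$\frac{L-1}D\,\OPT\le\ALG+O_{n,C}(1)$. As $\ALG$ tends to infinity with $m$, no
smaller ratio is possible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ss}]
Lemmas~\ref{lem:W} and~\ref{lem:sslower}, with $\Rsd\ge\Rsr$, give the upper
bounds on $L/\Rsr$ and $L/\Rsd$.

For the other direction, let $c$ be as in Lemma~\ref{lem:ssupper}. Since
$c\le L/\log L$ and $W(c)=O(\log L)$, that lemma gives
\begin{equation}\label{eq:first}
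\Rsd\le\frac L{W(c)}\Bigl(1+O\Bigl(\frac1{\log L}\Bigr)\Bigr).
\end{equation}
Thus $L/\Rsd\ge W(c)-O(1)\ge\log\min\{C,\Lambda\}-O(1)$. The second part of
Lemma~\ref{lem:ssupper} likewise gives $L/\Rsr\ge\log\min\{C,L\}-O(1)$ when
$C\ge64$. For $C<64$ this inequality is trivial.

Finally, $W(c)=W(\min\{C,L\})$ if $C\le\Lambda$, and otherwise both values are
$(1+o(1))\log L$. So \eqref{eq:first} and Lemma~\ref{lem:sslower} give the last
assertion.
\end{proof}

\subsubsection*{All-to-all model}

Repeating one distant pair many times would let the algorithm save about $2L$ per
request with one switch. We instead let the two endpoints drift towards each
other, with random steps at many scales. The requests stay non-crossing, but any
tree soon loses track of them.

\begin{lemma}\label{lem:aalower}
$\Rar\ge2L-2\log L-O(1)$.
\end{lemma}

\begin{proof}
\emph{Parameters.} Let $C'=\max\{1,C/96\}$, and let $q$ be the largest power of
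two that is at most $\min\{C',L\}$. Put $b=\lfloor C'/q\rfloor$ and $r=qb$. Then
\[
C'/2<r\le C'\qquad\text{and}\qquad(b-1)L\le2r .
\]
The last inequality holds because $b=1$ if $C'\le L$, and $q>L/2$ otherwise. Let
$k=\lceil192L\rceil$, so that $kr\ge LC$. Let $\ell$ be the largest power of two
that is at most $n/(4k)$. For large $n$ we have $\ell\ge q^2$. Put
$\mu=2\log\ell=2L-2\log L-O(1)$.

\emph{The sequence.} For $0\le i<q$, let $\ell_i=\ell\,(\gcd(i,q)/q)^2$, where
$\gcd(0,q)=q$. These are positive integers, and
\[
\sum_{i=0}^{q-1}\ell_i
=\ell+\ell\sum_{0\le v<\log q}\frac q{2^{v+1}}\cdot\frac{4^v}{q^2}
\le\frac{3\ell}2 .
\]
A \emph{round} uses a window of keys $\{z+1,\dots,z+4\ell\}$. Draw $\xi_i$ and
$\eta_i$ uniformly from $[\ell_i]$, all independently, and set
\[
x_i=z+\sum_{t\le i}\xi_t,\qquad y_i=z+4\ell+1-\sum_{t\le i}\eta_t .
\]
For $i=0,\dots,q-1$ in turn, request $(x_i,y_i)$ exactly $b$ times. These chords
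are strictly nested. A \emph{sweep} consists of $k$ independent rounds in $k$
fixed disjoint windows, and the sequence consists of independent sweeps.

The chords of a sweep form a non-crossing matching. By
Lemma~\ref{lem:matching}, one BST has all of them as edges. So an offline
algorithm pays at most $kr+C$ per sweep, which is at most $1+1/L$ per request.

\emph{The gain from one tree.} Define the \emph{gain} of a tree $T$ on a request
$(x,y)$ as $(\mu-d_T(x,y))^+$; it is at most $2L$. Fix a moment of a round at
which exactly the pairs with indices below $t$ have been revealed, where
$0\le t\le q$. Condition on the past and on the algorithm's random choices, and
let $T$ be any tree determined by them.

For $1\le u\le q-t$, one of the indices $t,\dots,t+u-1$ is divisible by
$2^{\lfloor\log u\rfloor}>u/2$. Its steps have not been revealed, and they are
uniform on at least $N=\ell(u/2q)^2$ values. Hence $x_{t+u-1}$ and $y_{t+u-1}$
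are conditionally independent, and each takes any given value with probability at
most $1/N$. By Lemma~\ref{lem:pairs}, the expected gain of $T$ on this pair is at
most $4\log(2q/u)+80$.

We have $\sum_{u=1}^q\log(2q/u)\le3q$, since $q!\ge(q/e)^q$. At most $b-1$
repetitions of an already revealed pair remain. So the expected total gain of $T$
on \emph{all} remaining requests of the round is at most
\begin{equation}\label{eq:gain}
2L(b-1)+92qb\le96r .
\end{equation}

\emph{The online cost.} Let $X$ be the number of switches between two requests of
the round. Bound the gain of each tree that the algorithm uses by its gain on the
entire rest of the round, whether or not it is kept that long. Whether a switch
occurs at a given moment, and to which tree, is determined by the information on
which we conditioned. Applying \eqref{eq:gain} at the start of the round and at
each possible switching moment bounds the expected total gain by
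$96r(1+\E X)$. The expected cost of the round is therefore at least
\[
r\mu-96r(1+\E X)+C\,\E X .
\]
If $r=1$, then $X=0$. If $r>1$, then $96r\le96C'=C$. In both cases the expected
cost is at least $r(\mu-96)$. We conclude that
$\Rar\ge(\mu-96)/(1+1/L)\ge\mu-98$.
\end{proof}

Theorem~\ref{thm:aa} follows from Lemmas~\ref{lem:aaupper}
and~\ref{lem:aalower}.

\section{Conclusion}

For every restructuring cost $C\ge1$, we determined the worst-case offline cost
per request in both models, and the optimal all-to-all competitive ratio, up to
additive constants. For the single-source ratio we determined the leading term,
and the quotient of $\log n$ by the ratio up to an additive constant.

Randomization plays different roles in the two models. It lowers the all-to-all
ratio by at most $O(1)$. For $C\ge L$, Theorem~\ref{thm:ss} shows that it lowers
the single-source ratio by $\Theta(L\log\log L/\log^2L)$, which is unbounded but
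of lower order.

The remaining additive constants are open. It would also be interesting to know
how the ratios decrease when the algorithm can see some future requests.

\appendix
\section{Appendix}

\subsection*{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
The sum $jw-P(j)=\sum_{i\le j}(w-\lfloor\log i\rfloor)$ is largest when it
includes exactly the positive terms. So $\varphi(w)=\max_{j\ge0}(jw-P(j))$, and
the definition of $W$ gives $\varphi(W(c))=c$. Since $P(j)\ge j-1$, we have
$W(c)\ge1$.

For an integer $h\ge1$, the value $\varphi(h)=2^{h+1}-h-2$ lies between $2^{h-1}$
and $2^{h+1}$. The function $\varphi$ is nondecreasing and vanishes for $w\le0$.
Hence $\varphi(w)\le2^{w+2}$ for all $w$, and $\varphi(w)\ge2^{w-2}$ for
$w\ge1$. Taking $w=W(c)$ gives $|W(c)-\log c|\le2$.

Finally, let $h=\lfloor L\rfloor$ and $\theta=L-h$. Then
\[
P(n)=nh-\varphi(h)\ge n(L-\theta-2^{1-\theta})\ge n(L-2),
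\]
because $\theta+2^{1-\theta}$ is convex and equals $2$ at $\theta=0$ and
$\theta=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
We use induction on $j$; the case $j=0$ is trivial. Sort the requests and make
the key in position $\lceil j/2\rceil$ the root. At most
$\lfloor(j-1)/2\rfloor$ requests are smaller, and at most $\lfloor j/2\rfloor$
are larger. Building the two subtrees by induction gives cost at most
\[
j-1+P(\lfloor(j-1)/2\rfloor)+P(\lfloor j/2\rfloor)=P(j).
\]
For the equality, split the indices $2,\dots,j$ in $P(j)$ by parity and use
$\lfloor\log2i\rfloor=\lfloor\log(2i+1)\rfloor=1+\lfloor\log i\rfloor$.
\end{proof}

To prove Lemma~\ref{lem:embed}, we first add shortcuts to a path. Bounded-degree
shortcuts are a familiar tool for spanners; see, for example,~\cite{spanners}. We
need them to be non-crossing and to give nearby points especially short routes,
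so we include a construction.

\begin{lemma}\label{lem:shortcut}
For every $p\ge2$, there is a non-crossing graph on $\{0,\dots,p\}$ with maximum
degree at most $4$ in which any $i<j$ are at distance $O(\log^2(j-i+2))$.
\end{lemma}

\begin{proof}
We process intervals recursively, starting with $[0,p]$. The \emph{spine} of an
interval $[a,b]$ with $b-a\ge2$ is
\[
\{a,b\}\cup\{a+2^t,\ b-2^t:\ t\in\mathbb Z_{\ge0},\ 2^t\le(b-a)/2\}.
\]
Join consecutive spine points by edges, and call the closed intervals between
them \emph{gaps}. Each gap has length at most $(b-a)/2$. Process every gap of
length at least $2$ in the same way.

The resulting graph is non-crossing and contains all edges $(i,i+1)$. A point $v$
is an interior spine point at most once, and then receives two edges. As an end
of a processed interval, it is joined only to $v-1$ or $v+1$. So its degree is at
most $4$.

We bound distances in three steps.
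\begin{enumerate}
\item An interval of length $u$ contains $O(\log(u+2))$ points of any one spine.

\item Every point of a gap of length $\lambda$ is at distance
$O(\log^2(\lambda+2))$ from both its ends. Indeed, the recursion below the gap has
$O(\log(\lambda+2))$ levels, and by step~1 each level takes
$O(\log(\lambda+2))$ edges.

\item A point of a gap $[a,b]$ at offset $u\ge1$ from one end, say $a$, is at
distance $O(\log^2(u+2))$ from that end. If $b-a<4u$, this is step~2. Otherwise,
the point lies in the smaller gap $[a+2^t,a+2^{t+1}]$ with
$t=\lfloor\log u\rfloor$. Use step~2 to reach $a+2^t$, and then follow $t+1$
spine edges.
\end{enumerate}
Now let $j-i\ge2$, and take the smallest processed interval that contains $i$ and
$j$. Some point of its spine lies strictly between them. Walk from $i$ to the
first spine point in $[i,j]$, along the spine to the last one, and then to $j$.
Steps~3, 1 and~3 bound the three parts of this walk.
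\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Place the vertices of $G$ in order on a circle and draw the edges as straight
segments. The bounded faces are convex polygons. In each face, number the
vertices $0,\dots,p$ in order and add the edges of Lemma~\ref{lem:shortcut}. Then
triangulate each resulting face in the usual zigzag pattern, which adds at most
two edges per vertex of that face. A vertex lies on no more faces than its
degree, so the resulting triangulation $H\supseteq G$ has degree $O(1)$.

\emph{Distances in $H$.} We show that $\bar x$ and $\bar y$ are at distance
$O((\kappa+1)\log^2(u+2))$ in $H$. We may assume that $\bar x<\bar y$. An edge of
$G$ that crosses $(\bar x,\bar y)$ has one end strictly between $x$ and $y$, and
its other end outside $[x,y]$. So it also crosses $(x,y)$. Hence the straight
segment from $\bar x$ to $\bar y$ crosses edges $e_1,\dots,e_t$ of $G$, in this
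order, for some $t\le\kappa$.

Fix a path of length $u$ from $\bar x$ to $\bar y$ in $G$. Since $G$ is
non-crossing, the path contains an endpoint $v_i$ of each $e_i$. Put
$v_0=\bar x$ and $v_{t+1}=\bar y$. For each $i$, the vertices $v_i$ and
$v_{i+1}$ lie on a common bounded face of $G$, and their distance in $G$ is at
most $u$.

A path that leaves the boundary of a face enters the region behind one of its
sides, and it can return only at an end of that side. Replacing such a detour by
the side does not lengthen the path. So $v_i$ and $v_{i+1}$ are joined by at most
$u$ sides of their common face. By Lemma~\ref{lem:shortcut}, applied twice if
these sides include the one numbered $(0,p)$, their distance in $H$ is
$O(\log^2(u+2))$. Summing over $i$ gives the bound.

\emph{The tree.} We use the standard correspondence between triangulations and
BSTs~\cite{stt}. A triangle of $H$ with vertices $a<b<c$ receives the key $b$.
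Its left and right children are the triangles across $(a,b)$ and $(b,c)$, when
they exist. The root is the triangle on $(0,n+1)$. This is a BST on $Q$ in which
two triangles are adjacent exactly when they share a side. Its empty child slots
are the sides between consecutive vertices. Hang a balanced tree on the missing
keys in each slot, and call the result $T(G)$.

Every key $x$ is within distance $s+1$ of a triangle incident with $\bar x$. This
already gives $d_{T(G)}(x,y)\le2s+2+|Q|$. The triangles around a vertex of $H$
form a path of length $O(1)$ in the tree, and the two ends of any edge of $H$
share a triangle. So a path of length $\lambda$ from $\bar x$ to $\bar y$ in $H$
gives $d_{T(G)}(x,y)\le2s+O(\lambda+1)$. With the bound on distances in $H$, this
completes the proof.
\end{proof}

\subsection*{Background Theorems from Prior Work}

The proof of Lemma~\ref{lem:aalower} uses the following result.

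\begin{lemma}[{\cite[Lemma 4.4]{shiran}}]\label{lem:matching}
For any set of pairwise non-crossing chords on $[n]$ with distinct endpoints,
some BST on $[n]$ has all of them as edges.
\end{lemma}

The construction makes the smallest matched key the root and its partner the
right child. It then recurses on the three remaining intervals, no two of which
are joined by a chord.

\end{document}
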